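\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\mfX}{\mathfrak{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the functions computed by reliable reaction networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mass-action reaction network is reliable, in the sense of Anderson, Joshi and Deshpande, if for every choice of rate constants and enzymatic inputs all solutions converge to one positive steady state that depends smoothly on those parameters. We determine what such networks compute. A positive function on the positive orthant is the steady-state response of a reliable network, at suitable rate constants, if and only if it is a Nash function, that is, analytic and algebraic. The network can be chosen (i) to converge exponentially, and from infinity in finite time, for all rate constants, and (ii) to be either feed-forward or bimolecular (at most two reactant molecules per reaction). In general it cannot be both, and we characterize the functions computed by reliable feed-forward networks of order at most $q$, for each $q\ge2$. Finally, the relative sensitivities of all species to all rate constants can be made uniformly bounded if and only if the Nash function extends holomorphically, without zeros, to a sector around the orthant. This is always so when there is one input. We give no bound on the size of the networks.
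\end{abstract}

\section{Introduction}

A chemical computation is often read at steady state: the inputs are the concentrations of some species, and the answer is the limiting concentration of another. The limit should exist, and it should not depend on what an earlier computation left in the vessel. Since rate constants cannot be set exactly, one would like these properties to follow from the list of reactions alone.

Anderson, Joshi and Deshpande \cite{AJD} made this precise. They call a network \emph{reliable} if, for all rate constants and inputs, every solution in the closed positive orthant converges to a single positive steady state that depends smoothly on the parameters. They showed that neural networks with a smoothed ReLU activation function have reliable implementations, which also converge exponentially and from infinity in finite time.

Reliability is a severe demand. No choice of rate constants may produce an oscillation, a second steady state, an extinction or unbounded growth. This raises the following questions.
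\begin{enumerate}
\item Which functions can reliable networks compute exactly?
\item Are fewer functions computable if fast convergence is also required?
\item Are feedback loops needed? Are reactions of high order needed?
\item When can the error caused by inexact rate constants be bounded uniformly in the input?
\end{enumerate}

In this article we answer these questions for positive functions of positive inputs. Reliable networks compute exactly the Nash functions, and fast convergence can always be arranged (Theorem~\ref{thm:main}). Feedback can be avoided, and so can reactions with more than two reactants, but in general one of the two is needed (Theorem~\ref{thm:order}). Uniformly bounded sensitivity of all species is possible exactly when the function extends holomorphically and without zeros to a sector (Theorem~\ref{thm:sens}). Every continuous branch of nondegenerate steady states of a mass-action system is Nash. So if such a branch is positive and defined for all positive inputs, even an unstable one, it is reproduced by a bimolecular network that is globally stable for all rate constants.

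The closest earlier result that we know is that of Hemery and Fages \cite{HF}, who extend a construction of Buisman et al.\ \cite{Buisman} and show that the functions ``stabilized'' by reaction networks are the algebraic functions. There the rate constants are prescribed, convergence is required only from a basin of attraction, and a root is followed between its branch points. Anderson and Joshi \cite{AJ} compute arithmetic operations and roots at a speed that does not depend on the input. Our networks can be given this property too (Proposition~\ref{prop:speed}). Cai and Pogudin \cite{CP} reduce a given polynomial system to a quadratic one while keeping chosen equilibria locally stable. There are also structural conditions that give stability for all rate constants, for example \cite{AA,ADS}, but they do not address which responses can occur. Rate-independent computation \cite{CDRS,CDL} is a different problem, in which the inputs may be consumed and the answer itself must not depend on the rates. Here convergence holds for all rate constants, while the value of the limit varies with them.

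The smoothed ReLU node of \cite{AJD} is central to the proof. Combined with the Positivstellensatz, it lets a reliable network subtract exactly whenever the difference is positive for all inputs. We then adapt two ideas from real algebraic geometry: the approximation theorem of Efroymson \cite{Ef,Pecker}, and the description of Nash functions by normalization due to Artin and Mazur \cite{AM}. The result on sensitivity uses P\'olya's theorem \cite{Polya} on a toric variety. These arguments prove existence and give no estimate of the number of species.

Throughout, $U=\R^p_{>0}$ is the set of inputs and $x^\nu=\prod_i x_i^{\nu_i}$. A \emph{sector} is a set $\{y\in(\C\setminus\{0\})^p: |\arg y_i|<\delta \text{ for all } i\}$ with $\delta>0$ small. For $h>0$ the smoothed ReLU is
\[
\varphi_h(\rho)=\tfrac12\left(\rho+\sqrt{\rho^2+4h}\right),
\qquad\text{and it satisfies}\qquad 0<\varphi_h(\rho)-\max(\rho,0)\le\sqrt h .
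\]

Sections~\ref{sec:RN} and~\ref{sec:Nash} give background on reaction networks and on Nash functions. Section~\ref{sec:results} states the main results and proves that their conditions are necessary. Section~\ref{sec:implement} constructs the networks. Section~\ref{sec:example} gives examples, including consequences for neural networks. Two auxiliary lemmas are proved in Appendix~\ref{appendix}.

\section{Reaction networks}\label{sec:RN}

We consider networks with \emph{dynamic species} $X_1,\dots,X_n$ and \emph{inputs} $Y_1,\dots,Y_p$. The inputs are enzymatic, meaning that no reaction changes their amounts. If reaction $r\in\mathcal R$ has reactant complex $\mu_r\cdot Y+\nu_r\cdot X$, reaction vector $\zeta_r\in\mathbb Z^n$ and rate constant $\kappa_r>0$, then the mass-action system is
\begin{equation}\label{eq:ma}
\dot x=F(\kappa,y,x)=\sum_{r\in\mathcal R}\kappa_r\,y^{\mu_r}x^{\nu_r}\zeta_r .
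\end{equation}
We will specify networks by their equations. Each term of $\dot x_i$ then stands for a separate reaction, which makes or destroys one molecule of $X_i$ and returns its other reactants.

\begin{definition}\label{def:reliable}
A reaction network
\begin{enumerate}
\item is \emph{reliable} if there is a continuously differentiable $\mfX:\R^{\mathcal R}_{>0}\times U\to\R^n_{>0}$ such that $x(t)\to\mfX(\kappa,y)$ for all $\kappa$, all $y$ and all $x(0)\in\R^n_{\ge0}$;
\item is \emph{strongly reliable} if it is reliable and for every $(\kappa,y)$ there are $C,\lambda>0$ with
\begin{equation}\label{eq:strong}
|x(t)-\mfX(\kappa,y)|\le Ce^{-\lambda t}\qquad\text{for all } t\ge1 \text{ and all } x(0)\in\R^n_{\ge0};
\end{equation}
\item has \emph{bounded sensitivity} if it is reliable and all the derivatives $\partial\log\mfX_i/\partial\log\kappa_r$ are bounded on $\R^{\mathcal R}_{>0}\times U$.
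\end{enumerate}
A reliable network \emph{computes} $f:U\to\R_{>0}$ if there are rate constants $\kappa^*$ and an index $i$ with $\mfX_i(\kappa^*,y)=f(y)$ for all $y\in U$. \hfill$\triangle$
\end{definition}

The first notion is that of \cite[Sections 4 and 5]{AJD}. The second combines exponential convergence with convergence from infinity in finite time. Where the exponential bound in \cite{AJD} has the prefactor $|x(0)-\mfX|$, ours has a constant that does not depend on $x(0)$.

\begin{definition}
A network is \emph{bimolecular} if every reaction has at most two reactant molecules, inputs included. It is \emph{feed-forward} if the dynamic species can be ordered so that no reaction changing $X_i$ has a reactant $X_j$ with $j>i$. It then has \emph{order at most $q$} if, for each $i$, every such reaction has at most $q$ copies of $X_i$ among its reactants. \hfill$\triangle$
\end{definition}

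The bimolecular networks built below have at most three product molecules in each reaction.

\begin{example}
The reactions
\[
H\to H+X,\qquad A+X\to A+2X,\qquad B+X\to B,\qquad 2X\to X
\]
with unit rate constants give $\dot x=h+(a-b)x-x^2$. This is the activation system of \cite{AJD}, and it computes $\varphi_h(a-b)$. \hfill$\square$
\end{example}

\section{Nash functions}\label{sec:Nash}

\begin{definition}
A function $f:U\to\R$ is \emph{Nash} if it is real analytic and $P(y,f(y))\equiv0$ for some nonzero polynomial $P$. \hfill$\triangle$
\end{definition}

Equivalently, $f$ is analytic and its graph is semialgebraic \cite[Section 8.1]{BCR}. Nash functions are closed under composition and differentiation. Put $w(y)=2+\sum_i(y_i+1/y_i)$. We use three standard facts.
\begin{itemize}
\item[(F1)] Every continuous semialgebraic function on $U$ is bounded by a power of $w$. This is \cite[Proposition 2.6.2]{BCR} on the closed set $\{(y,1/y):y\in U\}$.
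\item[(F2)] Every open semialgebraic set is a finite union of sets $\{G_1>0,\dots,G_k>0\}$ with the $G_j$ polynomials \cite[Theorem 2.7.2]{BCR}.
\item[(F3)] Let $Z\subset\R^s_{>0}$ be defined by polynomial equations, and let the polynomial $G$ be positive on $Z$. Then $G\sigma=z^\alpha+\sigma'$ on $Z$, where $z^\alpha$ is a monomial and $\sigma,\sigma'$ are finite sums of terms $z^\beta\rho(z)^2$ with $\rho$ a polynomial. This is the Krivine--Stengle Positivstellensatz \cite[Theorem 4.4.2]{BCR}, applied to the empty set $Z\cap\{-G\ge0\}$.
\end{itemize}

For $b_0>0$ and $b_1,\dots,b_{d-1}\ge0$, the equation
\begin{equation}\label{eq:perron}
T^d=b_0+b_1T+\dots+b_{d-1}T^{d-1}
\end{equation}
has exactly one positive solution, and it is simple. We call it a \emph{Perron root of degree $d$}. It is continuous and increasing in the $b_j$, and multiplying them all by $K\ge1$ multiplies it by at most $K$. We will recognize Perron roots by comparison with
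\begin{equation}\label{eq:model}
(T-d)(T+1)^{d-1}.
\end{equation}
For $j<d$ the coefficient of $T^j$ here is $\binom{d-1}{j-1}-d\binom{d-1}{j}<0$. Hence any real polynomial of degree $d$ whose coefficients are close enough to those of \eqref{eq:model} gives an equation \eqref{eq:perron} with every $b_j$ positive.

\begin{definition}
For $q\ge2$, let $\PP_q$ be the smallest set of functions $U\to\R_{>0}$ that contains the positive constants and $y_1,\dots,y_p$, and is closed under
\begin{enumerate}
\item sums, products and quotients;
\item Perron roots of degree at most $q$, where each $b_j$ is in the set or, for $j\ge1$, identically zero;
\item the operation $(h,a,b)\mapsto\varphi_h(a-b)$.
\end{enumerate}
Define $\PP^+$ in the same way, allowing Perron roots of all degrees and omitting the third operation. \hfill$\triangle$
\end{definition}

All these functions are Nash, by the implicit function theorem. Those in $\PP^+$ are formed without any subtraction.

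\section{Reliable networks and Nash functions}\label{sec:results}

In this section $f$ is a function from $U$ to $\R_{>0}$.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{itemize}
\item[(a)] $f$ is computed by a reliable network.
\item[(b)] $f$ is Nash.
\item[(c)] $f$ is computed by a strongly reliable feed-forward network.
\item[(d)] $f$ is computed by a strongly reliable bimolecular network.
\end{itemize}
\end{theorem}

By a meromorphic function we mean a quotient of real analytic functions.

\begin{theorem}\label{thm:order}
For $q\ge2$ the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is computed by a reliable feed-forward network of order at most $q$.
\item[(b)] $f$ is Nash, and there are fields $\R(y)=L_0\subset\dots\subset L_k$ of meromorphic functions on $U$ with $f\in L_k$ and $[L_i:L_{i-1}]\le q$ for all $i$.
\item[(c)] $f\in\PP_q$.
\end{itemize}
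The network in (a) can be taken strongly reliable.
\end{theorem}

For $q=2$, condition (b) says that $f$ is Nash and its Galois group over $\R(y)$ is a $2$-group. For any $q$ it excludes $y_1^{1/\ell}$ when $\ell>q$ is prime. So no fixed order suffices in Theorem~\ref{thm:main}(c), and no reliable network that is both bimolecular and feed-forward computes a cube root.

\begin{theorem}\label{thm:sens}
The following are equivalent.
\begin{itemize}
\item[(a)] $f$ is computed by a network with bounded sensitivity.
\item[(b)] $f$ is Nash and extends to a holomorphic function without zeros on a sector.
\item[(c)] $f\in\PP^+$.
\end{itemize}
The network in (a) can be taken strongly reliable, and either feed-forward or bimolecular.
\end{theorem}

When $p=1$, every positive Nash function satisfies (b). Indeed, its branches have finitely many singularities and zeros, a thin sector avoids those off the positive axis, and $f$ itself is analytic and nonzero along the axis.

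\begin{prop}\label{prop:speed}
The strongly reliable networks in these three theorems can be chosen so that, at the rate constants $\kappa^*$, the bound \eqref{eq:strong} holds with $\lambda=1$ for every $y\in U$. The constant $C$ may depend on $y$.
\end{prop}

We now prove (a)$\Rightarrow$(b) in each theorem. The rest is proved in Section~\ref{sec:implement}.

\begin{proof}[Proof of necessity]
Let a reliable network compute $f$, and let $\Gamma$ be the matrix with columns $\zeta_r$. It has rank $n$, since a linear conservation law would prevent all solutions from having the same limit. Differentiating $F(\kappa,y,\mfX)=0$ gives
\[
\partial_xF\cdot\partial_\kappa\mfX=-\Gamma\,\mathrm{diag}\,(y^{\mu_r}\mfX^{\nu_r}).
\]
The right side has rank $n$, so $\partial_xF$ is invertible at the steady state and $\mfX$ is analytic. Its graph is the set of positive zeros of $F$, which is semialgebraic. Thus $f$ is Nash.

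Suppose that the network is feed-forward of order at most $q$. Then $\partial_xF$ is triangular, so $\partial F_i/\partial x_i\ne0$ at the steady state. Hence, at $\kappa=\kappa^*$, the function $\mfX_i$ is a root of a nonzero polynomial of degree at most $q$ over $\R(y,\mfX_1,\dots,\mfX_{i-1})$. These fields give Theorem~\ref{thm:order}(b).

Suppose instead that the network has bounded sensitivity. The vector $u=\log\mfX$ depends only on the numbers $\theta_r=\log\kappa_r+\mu_r\cdot\log y$. Fix a real $\theta$. Let $N$ be the matrix with rows $\nu_r$, and let $V=\mathrm{diag}\,(e^{\theta_r+\nu_r\cdot u})$. The matrix of sensitivities is
\[
S=\partial_\theta u=-(\Gamma VN)^{-1}\Gamma V,\qquad\text{so that}\qquad S\mathbf 1=0,\quad SN=-I.
\]
With exponentials taken componentwise, the steady-state equation at $(\theta+\theta',u+u')$ is $S\exp(\theta'+Nu')=0$. Writing $E(z)=e^z-1-z$, it becomes
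\[
u'=S\theta'+S\,E(\theta'+Nu').
\]
As $S$ is bounded, the contraction mapping theorem solves this holomorphically for complex $\theta'$ in a polydisc whose radius does not depend on $\theta$. For real $\theta'$ the solution is real, so it gives the unique steady state. These local extensions of $u$ therefore agree on overlaps, and $u$ is holomorphic on a tube $\{|\mathrm{Im}\,\theta_r|<\delta\}$. Hence $\log f$ is holomorphic on a sector.
\end{proof}

\section{Reaction network implementation of a Nash function}\label{sec:implement}

In Section~\ref{sec:prelim} we implement the operations that define $\PP_q$. In Section~\ref{sec:construction} we show that they generate the functions claimed. The last two subsections treat sensitivity and speed.

\subsection{Preliminaries}\label{sec:prelim}

We use four kinds of \emph{module}:
\begin{align}
\dot x&=b_0+b_1x+\dots+b_{d-1}x^{d-1}-\beta x^d\qquad(d\ge2);\label{m1}\\
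\dot x&=b_0+(b_1-b_1')x-\beta x^2;\label{m2}\\
\dot x&=b_0+b_1x-\beta xz,\qquad \dot z=\alpha x-\gamma z^2;\label{m3}\\
\dot x_j&=\alpha_jx_{j-\delta_j}x_{j+\delta_j}-\beta_jx_j^2\quad(0<j<m),\qquad
\dot x_m=\sum_{j=0}^{m-1}b_jx_j-\beta_mx_m^2.\label{m4}
\end{align}
In \eqref{m4}, $m$ is a power of two, $\delta_j$ is the largest power of two dividing $j$, and $x_0$ is the constant $1$. All coefficients are positive, except that any term with coefficient $b_j$, $j\ge1$, may be omitted.

\begin{definition}
A \emph{cascade} is a finite sequence of modules in which each coefficient is a nonzero polynomial, with positive coefficients, in the inputs and the species of earlier modules. \hfill$\triangle$
\end{definition}

Changing the rate constants of a cascade gives another cascade. For this reason the next proof applies to all rate constants.

\begin{lemma}\label{lem:cascade}
Every cascade is strongly reliable. In \eqref{eq:strong} one can take any $\lambda>0$ such that the eigenvalues at the steady state have real part less than $-\lambda$. A cascade with no module \eqref{m2} has bounded sensitivity.
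\end{lemma}

\begin{proof}
We first prove two claims about a single module.

(i) \emph{Let the coefficients vary continuously in $[1/K,K]$ for $t\ge t_0$, and let $\tau>0$. Then solutions exist for all $t\ge t_0$. For $t\ge t_0+\tau$ they lie in a compact subset of the open orthant that does not depend on the state at time $t_0$.}

For the upper bound it suffices to find a function $V\ge0$ with compact sublevel sets such that $\dot V\le-cV^2$ whenever $V$ is large. For \eqref{m1} and \eqref{m2} take $V=x$.

For \eqref{m3} put $s=\sqrt x$ and $V=\max(s-\epsilon^2z,\epsilon z)$, with $\epsilon$ small in terms of $K$. Where the first entry is the maximum we have $\epsilon z\le V\le s$, and its derivative is
\[
\frac{b_0}{2s}+\frac{b_1s}{2}-\frac{\beta sz}{2}-\epsilon^2\alpha s^2+\epsilon^2\gamma z^2
\le\frac{b_0}{2s}+\frac{b_1s}{2}-\epsilon^2\alpha s^2 .
\]
Where the second entry is the maximum we have $s\le2\epsilon z$, so $\dot z\le(4\epsilon^2\alpha-\gamma)z^2$. Both bounds have the required form.

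For \eqref{m4} put $v_j=e^{-Lj^2}$ and $V=\max_{j\ge1}x_j/v_j$. We have $v_{j-\delta_j}v_{j+\delta_j}\le e^{-2L}v_j^2$. So for large $L$, at a maximizing index, a quadratic production term is at most half of the loss term. All other production terms are $O(1+V)$.

Given the upper bounds, a species whose production is bounded below satisfies $\dot x\ge c-Cx$, and so is bounded below after any positive time. The term $b_0$ gives this for $x$ and for $x_m$. It follows for $z$, and for the other $x_j$ in order of decreasing $\delta_j$, because $j\pm\delta_j$ are multiples of $2\delta_j$.

(ii) \emph{With constant coefficients there is one positive steady state. It attracts all solutions, and its eigenvalues have negative real part.}

For \eqref{m1} and \eqref{m2}, the right side divided by $x^{d-1}$ (with $d=2$ for \eqref{m2}) has negative derivative and runs from $+\infty$ to $-\infty$. This gives the claim.

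For \eqref{m3}, the steady state is determined by $x=\gamma z^2/\alpha$ and $\beta z^3=b_1z^2+\alpha b_0/\gamma$. The Jacobian there is
$\left(\begin{smallmatrix}-b_0/x&-\beta x\\ \alpha&-2\gamma z\end{smallmatrix}\right)$,
with negative trace and positive determinant. The vector field divided by $x$ has negative divergence, so there are no periodic orbits. By (i) and the Poincar\'e--Bendixson theorem, all solutions converge.

For \eqref{m4}, put $\xi=x_m^{1/m}$. Solving the first $m-1$ steady-state equations in order of decreasing $\delta_j$ gives $x_j=c_j\xi^j$, where $c_j$ is a product of real powers of the $\alpha_i$ and $\beta_i$. The last equation then says that $\xi$ is a Perron root of degree $2m$. Let $u_j$ be $x_j$ divided by its steady-state value, so that $u_0=1$. For some $\gamma_j>0$ and some probability vector $\pi$,
\[
\dot u_j=\gamma_j\,(u_{j-\delta_j}u_{j+\delta_j}-u_j^2),\qquad
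\dot u_m=\gamma_m\Big(\sum_{j<m}\pi_ju_j-u_m^2\Big).
\]
The numbers $\omega_j=\sqrt j$ increase and satisfy $\omega_{j-\delta_j}+\omega_{j+\delta_j}<2\omega_j$. Let $W=\max_{j\ge1}|\log u_j|/\omega_j$. If $W>0$, then at every maximizing index $\dot u_j$ has the strict sign of $1-u_j$. So $W$ is a strict Lyapunov function. The linearization has nonnegative off-diagonal entries and maps the positive vector $(\omega_j)_{j\ge1}$ to a negative vector, so its eigenvalues have negative real part.

Now consider a cascade. Each module has a solution for a short time, and (i) extends it. By induction over the modules, for each $t_0>0$ all solutions lie in one compact subset of the open orthant for $t\ge t_0$. By (ii) there is a unique steady state. Its Jacobian is block triangular, so the steady state is exponentially stable and depends analytically on the parameters.

Suppose that the first $k$ modules converge. The $\omega$-limit set of a solution of the first $k+1$ is compact and invariant, and the first $k$ modules are at steady state on it. By (ii) it contains the steady state, which is asymptotically stable. So the first $k+1$ modules converge, and by induction all do. Convergence is uniform on compact subsets of the basin of attraction. Applying this to a compact set containing every $x(1)$ gives \eqref{eq:strong}.

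Finally, suppose there is no module \eqref{m2}. The formulas in (ii) then express the steady state in terms of $(\kappa,y)$ by sums, products, real powers and Perron roots. Each of these operations is Lipschitz in logarithmic coordinates.
\end{proof}

\begin{prop}\label{prop:ops}
Every $f\in\PP_q$ is computed by a feed-forward cascade of order at most $q$, and also by a bimolecular cascade. Every $f\in\PP^+$ is computed by a feed-forward cascade, and also by a bimolecular cascade, with no module \eqref{m2}.
\end{prop}

\begin{proof}
Suppose that $a,b,h$ are inputs, constants or functions already computed. The equations $\dot x=a^2-x^2$ and $\dot x=(a+b)^2-x^2$ give $a$ and $a+b$, and \eqref{m2} gives $\varphi_h(a-b)$. These modules are both feed-forward and bimolecular. In the feed-forward case, $\dot x=a^2b^2-h^2x^2$ gives $ab/h$, and \eqref{m1} gives Perron roots.

In the bimolecular case, $\dot x=ab-x^2$ gives $\sqrt{ab}$. Repeating it gives $a^s$ for every dyadic rational $s\in[0,1]$. With $b_1$ omitted and $\beta=\gamma=1$, module \eqref{m3} gives $x=b_0^{2/3}\alpha^{-1/3}$. The choices $(b_0,\alpha)=(a^2,1)$ and $(1,a)$ are bimolecular and give $a^{4/3}$ and $a^{-1/3}$. Since
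\[
2=\left(\tfrac43\right)^3\cdot\tfrac{27}{32}\qquad\text{and}\qquad -1=-\tfrac13\cdot\tfrac34\cdot2\cdot2,
\]
we obtain $a^2$ and $1/a$, and hence all products and quotients.

It remains to compute the Perron root of \eqref{eq:perron}. Write it as $s^2/(1+s)$ with $s>0$. Then
\[
s^{2d}=\sum_{j<d}b_js^{2j}(1+s)^{d-j}.
\]
The right side has degree less than $2d$, and its constant and linear terms are positive. Let $m\ge2d$ be a large power of two. Reducing $s^{2m}$ by this equation gives $s^{2m}=\sum_{j<2d}\tilde b_js^j$, where the $\tilde b_j$ are polynomials in the $b_i$ with nonnegative coefficients. We have $\tilde b_0>0$, since $2m-2d$ is a sum of copies of $2d$ and $2d-1$. Compute the nonzero $\tilde b_j$ and use them in \eqref{m4}, with all $\alpha_j=\beta_j=1$. The steady state is $x_j=s^j$, and from $s$ we compute the root.
\end{proof}

\subsection{Construction}\label{sec:construction}

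Fix $q\ge2$, and let $\cA_q=\{a-b:a,b\in\PP_q\}$. This is a ring containing $\R[y]$. We first show that its positive members lie in $\PP_q$. We then approximate algebraic functions by members of $\cA_q$, and finally turn approximations into exact values.

\vspace{.1in}
\noindent\textbf{Step 1.} We subtract exactly, using only smoothed subtractions.

\begin{lemma}\label{lem:pos}
If $g\in\cA_q$ is positive on $U$, then $g\in\PP_q$.
\end{lemma}

\begin{proof}
If $h\in\PP_q$ and $\rho\in\cA_q$, then
\[
h+\rho^2=\tfrac14\big(\varphi_h(2\rho)+\varphi_h(-2\rho)\big)^2\in\PP_q .
\]
Hence $h+a\rho^2=a(h/a+\rho^2)\in\PP_q$ for every $a\in\PP_q$.

Choose a list $z=(z_1,\dots,z_s)$ of members of $\PP_q$ that starts with $y$, in which each later entry is a constant or arises from earlier ones by one operation, and such that $g$ is the difference of two entries. Each later entry is the unique positive solution of a polynomial equation in the earlier ones. So $z(U)$ is defined in $\R^s_{>0}$ by polynomial equations, and (F3) gives $g\sigma=z^\alpha+\sigma'$ with $\sigma\in\cA_q$. Adding the terms of $\sigma'$ one at a time shows that $H=g\sigma$ lies in $\PP_q$. Now $g$ is the positive root of $H+(g-\sigma)T-T^2$. That is, $g=\varphi_H(g-\sigma)$.
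\end{proof}

\noindent\textbf{Step 2.} We prove a version of Efroymson's theorem inside $\cA_q$. The error must be controlled at the boundary of $U$ and at infinity, so approximation on compact sets is not enough.

\begin{lemma}\label{lem:approx}
Let $b$ and $b'>0$ be Nash functions, each a root of a monic polynomial of degree at most $q$ over $\cA_q$. For every $N$ there is $g\in\cA_q$ with $|g-b/b'|<2w^{-N}$ on $U$.
\end{lemma}

\begin{proof}
For $g\in\cA_q$ let $V_g=\{y\in U:|g-b/b'|<w^{-N}\}$. We claim that finitely many $V_g$ cover $U$.

If not, some ultrafilter on $U$ contains the complement of every $V_g$. Each function on $U$ defines an element of the corresponding ultrapower of $\R$. The elements bounded by a power of $w$ form a convex subring. Its maximal ideal consists of the elements smaller in absolute value than every $w^{-M}$. The residue field $\KK$ is real closed and contains $\R$, and $w^{-M}\to0$ in its order topology. By (F1), every Nash function has an image in $\KK$, and positive Nash functions have positive images.

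Let $\FF$ be the closure in $\KK$ of the image of $\cA_q$. Every nonnegative element of $\FF$ is a limit of images of members of $\PP_q$, because an approximant $g$ can be replaced by $\varphi_h(g)$ with $h=w^{-2M}$. Reciprocals and Perron roots are continuous over every real closed field, by Tarski's transfer principle. So $\FF$ is a field closed under Perron roots of degree at most $q$. By Lemma~\ref{lem:field} it contains the images of $b$ and $b'$, and hence that of $b/b'$. Then some $V_g$ belongs to the ultrafilter, a contradiction.

Let $V_{g_1},\dots,V_{g_k}$ cover $U$. By (F2) there is a function $\psi_i\ge0$, positive exactly on $V_{g_i}$, that is a sum of products of positive parts of polynomials. The average $\sum\psi_ig_i/\sum\psi_i$ is within $w^{-N}$ of $b/b'$. Replace each positive part $\max(G,0)$ by $\varphi_h(G)$, with $h=w^{-2M}$. The average then lies in $\cA_q$. By (F1), the polynomials $G$, the $g_i$ and $1/\sum\psi_i$ are bounded by a fixed power of $w$. So for large $M$ the average changes by less than $w^{-N}$.
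\end{proof}

\noindent\textbf{Step 3.} A Nash function can cross other roots of its minimal polynomial, and at a crossing it is not a simple root. We pass to the normalization, where the branches separate, and find there a generator that is a Perron root. We state this for a general domain, since it is needed again in Section~\ref{sec:sens}.

Let $\MM$ be a connected real analytic manifold of dimension $p$, possibly with corners. Let $R$ be a finitely generated, integrally closed $\R$-algebra of analytic functions on $\MM$, of transcendence degree $p$, whose differentials span the cotangent space at every point. Let $L$ be a field of meromorphic functions on $\MM$ of finite degree $d$ over the fraction field of $R$, and let $B$ be the integral closure of $R$ in $L$. Then $B$ is a finite $R$-module. Its members are analytic, because rings of analytic germs are integrally closed.

\begin{lemma}\label{lem:exact}
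Let $\cA\supset R$ be a ring of real functions on $\MM$ such that
\begin{enumerate}
\item $\cA$ contains the reciprocals of its positive members, and the Perron roots of degree $d$ whose coefficients are positive members of $\cA$;
\item for all $b,b'\in B$ and $r\in R$ with $b',r>0$, there is $g\in\cA$ with $|g-b/b'|<1/r$.
\end{enumerate}
Then every analytic function $f\in L$ belongs to $\cA$.
\end{lemma}

\begin{proof}
For $b\in B$ let $P_b\in R[T]$ be its characteristic polynomial, of degree $d$. Put $Q_b=P_b/(T-b)\in B[T]$ and $D_b=Q_b(b)$.

Fix $t\in\MM$, and let $\mathfrak m\subset B$ and $\mathfrak n\subset R$ be the ideals of functions vanishing at $t$. By Zariski's theorem, the completion of a local ring of a normal variety is a domain \cite[Chapter VIII, \S13]{ZS}. So $\widehat B_{\mathfrak m}$ and $\widehat R=\widehat R_{\mathfrak n}$ are domains of dimension $p$. Taylor expansion at $t$ maps each of them onto the ring of formal power series in $p$ variables. By dimension both maps are isomorphisms. We draw two conclusions.

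First, $f$ lies in $L\cap\widehat B_{\mathfrak m}$, which equals $B_{\mathfrak m}$ by faithful flatness. Second, $B\otimes_R\widehat R=\widehat R\times B'$, where $B'$ is the product of the completions at the other maximal ideals over $\mathfrak n$. Choose $b\in\mathfrak m$ outside those ideals. Then $\pm Q_b(0)$ is the norm of a unit of $B'$, so it is a unit of $\widehat R$. Since $b(t)=0$, this gives $D_b(t)\ne0$.

Now let $t$ vary. As $B$ is Noetherian, the ideal $\{b':b'f\in B\}$ has finitely many generators, and they have no common zero. Summing their squares shows that
\begin{equation}\label{eq:quot}
f=b/b'\qquad\text{for some } b,b'\in B \text{ with } b'>0.
\end{equation}
In the same way there are $b_1,\dots,b_K\in B$ with $\Delta=\sum_kD_{b_k}^2>0$ on $\MM$.

Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_d$ be the embeddings of $L$ in its Galois closure over the fraction field of $R$. Evaluation at $t$ extends from $B$ to a homomorphism into $\C$ from the integral closure of $R$ in that Galois closure. Composing with the $\sigma_i$ gives $e_1,\dots,e_d:B\to\C$, with $e_1(b)=b(t)$. At the point $t$ we have $Q_b(T)=\prod_{i\ge2}(T-e_i(b))$. Write $D_{b_k}Q_{b_k}(T)/\Delta=\sum_jc_{kj}T^j$. Then
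\[
\sum_{k,j}c_{kj}(t)\,e_i(b_k^j)=\begin{cases}1&\text{if } i=1,\\ 0&\text{if } i\ge2.\end{cases}
\]
The $e_i(b_k^j)$ are roots of monic polynomials over $R$ evaluated at $t$, so they are bounded by a positive member of $R$. By the second hypothesis we can choose $g_{kj}\in\cA$ so that the numbers
\[
\xi_i=-1+(d+1)\sum_{k,j}g_{kj}(t)\,e_i(b_k^j)
\]
are as close as we like to $d,-1,\dots,-1$, uniformly in $t$.

For $b\in B$ consider
\[
P(T)=\prod_i(T-\xi_i),\qquad G_b(T)=\sum_ie_i(b)\prod_{l\ne i}(T-\xi_l).
\]
If the $e_i$ are replaced by the $\sigma_i$ and the $g_{kj}$ by indeterminates, these expressions are Galois invariant and have integral coefficients, so their coefficients lie in $R$. Hence, as functions of $t$, both $P$ and $G_b$ lie in $\cA[T]$. The polynomial $P$ is uniformly close to \eqref{eq:model}. So $\xi_1$ is a Perron root with positive coefficients in $\cA$, and $\xi_1\in\cA$. Moreover $P'(\xi_1)>0$ and $G_b(\xi_1)=b\,P'(\xi_1)$. Thus $B\subset\cA$, and $f\in\cA$ by \eqref{eq:quot}.
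\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:order}]
Assume Theorem~\ref{thm:order}(b), and let $R_i$ be the integral closure of $\R[y]$ in $L_i$. Then $R_0\subset\cA_q$. If $R_{i-1}\subset\cA_q$, apply Lemma~\ref{lem:exact} with $\MM=U$, $R=R_{i-1}$, $L=L_i$ and $\cA=\cA_q$. Its first hypothesis holds by Lemma~\ref{lem:pos}, and its second by Lemma~\ref{lem:approx} and (F1). So $\cA_q$ contains every analytic member of $L_i$, and in particular $R_i$. We may assume $k\ge1$. Then $f\in\cA_q$, and Lemma~\ref{lem:pos} gives $f\in\PP_q$. Proposition~\ref{prop:ops} and Lemma~\ref{lem:cascade} complete the proof of Theorem~\ref{thm:order}.

Any positive Nash function satisfies Theorem~\ref{thm:order}(b) with $L_1=\R(y,f)$ and $q$ large. So it lies in some $\PP_q$, and the same two results give (c) and (d) of Theorem~\ref{thm:main}. Each of these implies (a).
\end{proof}

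\subsection{Bounding the sensitivity}\label{sec:sens}

Steps 1 and 2 used subtraction. To avoid it we compactify $U$, so that the theorems of P\'olya and of Stone and Weierstrass can take their place.

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Proposition~\ref{prop:ops} and Lemma~\ref{lem:cascade} give (c)$\Rightarrow$(a) and the last assertion. Assume (b). Write the minimal polynomial of $f$, of degree $d$, with coefficients in $\R[y]$. Let $D(y)$ be the product of its leading coefficient, constant coefficient and discriminant. Put $m=d!$ and $\tilde f(s)=f(s_1^m,\dots,s_p^m)$. Since $y_i^{1/m}\in\PP^+$, it suffices to show that $\tilde f\in\PP^+$.

We use the following standard facts about toric varieties \cite[Sections 2.4, 11.1 and 12.2]{CLS}. There is a smooth $p$-dimensional lattice polytope whose normal fan refines that of the Newton polytope of $D$. Let $\Lambda$ be its set of lattice points, and put $u_\alpha=s^\alpha/\sum_{\beta\in\Lambda}s^\beta$ for $\alpha\in\Lambda$. The ring $R=\R[u_\alpha:\alpha\in\Lambda]$ is the coordinate ring of a smooth affine variety. The points of this variety with all $u_\alpha\ge0$ form a compact manifold with corners $\MM$ whose interior is $U$. At each vertex $v$, the primitive edge directions $a_1,\dots,a_p$ form a lattice basis, and $t_i=s^{a_i}$ defines a chart $\R^p_{\ge0}$ of $\MM$. These charts cover $\MM$. In each of them, $D(s^m)$ is a Laurent monomial times a polynomial in $t$ with nonzero constant term.

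By Lemma~\ref{lem:extend}, near every point of $\MM$ the function $\tilde f$ is a Laurent monomial in $t$ times a positive analytic function. For a facet $\Phi$ of the polytope put $\ell_\Phi=\sum_{\alpha\notin\Phi}u_\alpha\in\PP^+$. In the chart at $v$, the $s^{\alpha-v}$ are monomials in $t$, and they include $1,t_1,\dots,t_p$. So $\ell_\Phi$ is positive on the chart if $v\notin\Phi$, and otherwise it is the corresponding $t_i$ times a positive function. The order $k_\Phi$ of $\tilde f$ along the facet $\{\ell_\Phi=0\}$ of $\MM$ is locally constant, hence constant. Therefore
\[
f_0=\tilde f\,\prod_\Phi\ell_\Phi^{-k_\Phi}
\]
is algebraic, analytic and positive on all of $\MM$. It remains to show that $f_0\in\PP^+$.

Let $\cA$ be the smallest ring of functions on $\MM$ that contains $R$ and is closed under reciprocals of positive members and under Perron roots with positive coefficients. Lemma~\ref{lem:exact} applies with $L=\R(s,f_0)$, its second hypothesis being the Stone--Weierstrass theorem. So $f_0\in\cA$. Call a ring of continuous functions on $\MM$ \emph{good} if each of its members that is positive on $\MM$ restricts to a member of $\PP^+$. We show that $R$ is good and that both kinds of adjunction preserve goodness. This will finish the proof.

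Let $G(u)\in R$ be positive on $\MM$. Add to $G$ a large multiple of the sum of squares of the equations of the variety, so that it is positive on the whole simplex $\{u\ge0,\ \sum u_\alpha=1\}$, and homogenize it using $\sum u_\alpha$. P\'olya's theorem \cite{Polya} says that a form positive on the simplex has positive coefficients after multiplication by a high power of $\sum u_\alpha$. Hence $R$ is good.

Let $R'$ be good. If $b\in R'$ is positive, then every positive member of $R'[1/b]$ is $a/b^N$ with $a\in R'$ positive. So $R'[1/b]$ is good. Next let $\xi$ be the Perron root of $P=T^e-\sum_{j<e}b_jT^j$, with all $b_j\in R'$ positive, so that $\xi\in\PP^+$. By the triangle inequality the other roots of $P$ have smaller modulus. The coefficients $c_j$ of $Q=P/(T-\xi)$ are positive, because $\xi c_0=b_0$ and $\xi c_j=b_j+c_{j-1}$. Let $G\in R'[T]$ with $G(\xi)>0$. As $N\to\infty$, the remainder of $(T/\xi)^NG(T)$ modulo $P$ converges to $G(\xi)Q(T)/Q(\xi)$, uniformly on the compact set $\MM$. So for large $N$ we have $\xi^NG(\xi)=\sum_{j<e}r_j\xi^j$ with every $r_j\in R'$ positive. Hence $R'[\xi]$ is good.
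\end{proof}

\subsection{Making the rate independent of the input}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Take a cascade $\dot x=F(y,x)$ of the required kind that computes both $f$ and $1/f$. Let $-\lambda(y)$ be the largest real part of an eigenvalue at its steady state. Both $1/\lambda$ and $f$ are continuous and semialgebraic, so they are less than $w^N$ for some power of two $N$. We will compute functions $v_i>1/y_i$ and speed up the cascade by the factor $M=(2+\sum_i(y_i+v_i))^N$. By Lemma~\ref{lem:cascade}, it suffices that all eigenvalues then have real part less than $-1$.

In the feed-forward case use $\dot v_i=1+v_i-y_iv_i^2$, whose eigenvalue is $-\sqrt{1+4y_i}$, and multiply $F$ by $M$.

In the bimolecular case consider \eqref{m3} with $\beta=\gamma=1$. At steady state $z>b_1$, and the Jacobian has trace $b_1-3z$ and determinant $3z^2-2b_1z$. So its eigenvalues are nonreal, with real part less than $-z$. The choice $b_0=b_1=1$, $\alpha=y_i$ gives $z>1$ and $x=z^2/y_i$, and we take this $x$ as $v_i$.

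The proof of Proposition~\ref{prop:ops} computes a sum or product whose value is at least $1$ using only species whose steady states are at least $1$. The eigenvalues of those modules have real part less than $-1$. Compute $M$ and $y_i'=My_i$ in this way, and append
\[
\dot x=M^2F(y'/M,\,x/M).
\]
Since $F$ has degree at most two, this is again a bimolecular cascade. Its steady state and eigenvalues are $M$ times the old ones, so it yields $Mf$ and $M/f$. Form $M^2/f$, and finish with \eqref{m3}, taking $b_0=Mf$ and $\alpha=M^2/f$ and omitting $b_1$. Its steady state is $z=M$, $x=f$.

No module \eqref{m2} was added in either case, so the conclusion of Theorem~\ref{thm:sens} is kept.
\end{proof}

\section{Examples}\label{sec:example}

\begin{example}
The bimolecular network
\[
0\to X,\qquad X+Z\to Z,\qquad Y+X\to Y+X+Z,\qquad 2Z\to Z
\]
is an instance of \eqref{m3}. It is strongly reliable, and with unit rate constants $z(t)\to y^{1/3}$. By Theorem~\ref{thm:order}, every reliable bimolecular network for this function has feedback. \hfill$\square$
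\end{example}

\begin{example}
Let $f(y)=1+(y-1)\sqrt y$, with minimal polynomial $P=(T-1)^2-y(y-1)^2$. The two roots cross at $y=1$. For either sign in $\dot x=\pm P(y,x)$, the steady state $f$ is therefore unstable on one side of the crossing. The normalization is generated by $s=\sqrt y$, and the subtraction in $f=1-s+s^3$ is removed by the identity $(1+s+s^2)f=1+s^4+s^5$. Thus
\[
\dot s=y-s^2,\qquad \dot x=(1+s^4+s^5)^2-(1+s+s^2)^2x^2
\]
computes $f$, is strongly reliable, and has bounded sensitivity. \hfill$\square$
\end{example}

\subsection{Activation functions and learning}

Let $\varphi:\R\to\R_{>0}$ be an activation function, with its argument represented as the difference of two inputs. By Theorem~\ref{thm:main}, a reliable network computes $\varphi(y_1-y_2)$ if and only if $\varphi$ is analytic and algebraic. This excludes the logistic sigmoid. It also shows that some smoothing of the ReLU, as in \cite{AJD}, is unavoidable: a positive analytic function on $U$ cannot agree with $\max(y_1-y_2,0)$ on any open set. The smoothed ReLU $\varphi_h(y_1-y_2)$ branches where $y_1-y_2=\pm2i\sqrt h$, and this set meets every sector. By Theorem~\ref{thm:sens}, no network computes it with bounded sensitivity.

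Theorem~\ref{thm:main} also applies to quantities defined by training. Fix a smoothed ReLU neural network and the size of the data set. Regard the data and the initial parameters as inputs, and represent a signed output $\theta$ by the pair $\varphi_h(\pm\theta)$, whose difference is $\theta$. For the quadratic cost, the parameters after any prescribed number of gradient steps are Nash functions of the inputs. So are the output weights $\theta$ determined by the regularized delta rule
\[
\eta\,\theta+\sum_k\big(\varphi_h(\theta\cdot a_k)-\tau_k\big)a_k=0,\qquad \eta>0,
\]
where $a_k$ and $\tau_k$ are the hidden activations and the label of the $k$th data point. Indeed, the Jacobian of the left side is symmetric and at least $\eta I$, so the solution exists, is unique and is nondegenerate. In both cases a bimolecular network, with no clock and no reset, converges to the exact trained parameters from every initial condition at the rate constants $\kappa^*$. It remains globally stable at all other rate constants.

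\appendix
\section{Appendix}\label{appendix}

The first lemma combines the Newton--Puiseux method with a M\"obius substitution of the kind used to isolate real roots by Descartes' rule.

\begin{lemma}\label{lem:field}
Let $\R\subset\FF\subset\KK$ be fields, with $\KK$ real closed and $\FF$ closed under Perron roots of degree at most $q$. If $r\in\KK$ is a root of a nonzero $P\in\FF[T]$ of degree $d\le q$, then $r\in\FF$.
\end{lemma}

\begin{proof}
We use induction on $d$, so we may assume that $P$ is irreducible and $d\ge2$. An element of $\KK$ is \emph{finite} if it is bounded by an integer. A finite $a$ differs by an infinitesimal from a unique real number $\bar a$. By an affine change of variable over $\FF$ and a rescaling of $P$, we can arrange that $r$ and the coefficients of $P$ are finite and that $\bar P\ne0$. Do this so that the multiplicity $m$ of $\bar r$ as a root of $\bar P$ is as small as possible.

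Suppose that $m\ge2$. The derivative $P^{(m-1)}$ changes sign on every small real interval around $\bar r$. It has finitely many roots, so it has a root $c\in\KK$ with $\bar c=\bar r$. By induction $c\in\FF$, and we translate so that $c=0$. Write $P=\sum a_jT^j$. Then $r,a_0,\dots,a_{m-1}$ are infinitesimal, $\bar a_m\ne0$, $a_{m-1}=0$ and $a_0\ne0$. Radicals are Perron roots, so
\[
s=\max_{j<m}|a_j/a_m|^{1/(m-j)}
\]
is a positive infinitesimal in $\FF$. The element $r/s$ is finite, since otherwise every other term of $P(r)$ would be infinitesimal relative to $a_mr^m$. The polynomial $P(sT)/(a_ms^m)$ has finite coefficients. Its reduction is monic of degree $m$, has no term in $T^{m-1}$, and is not $T^m$. So the reduction has no root of multiplicity $m$, which contradicts minimality.

Thus $m=1$. After translating by $\bar r$ and rescaling $P$, we may assume that $r$ and $a_0$ are infinitesimal and $a_1=1$. For small real $\epsilon>0$, the coefficients of
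\[
\frac{(T+1)^d}{\epsilon}\,P\Big(\epsilon\,\frac{T-d}{T+1}\Big)=\sum_ja_j\epsilon^{j-1}(T-d)^j(T+1)^{d-j}
\]
have the signs of those of \eqref{eq:model}. Its positive root $(d\epsilon+r)/(\epsilon-r)$ therefore lies in $\FF$, and so does $r$.
\end{proof}

The second lemma combines the covering argument behind the Abhyankar--Jung theorem with Hartogs extension.

\begin{lemma}\label{lem:extend}
Let $g$ be holomorphic without zeros on a sector. Suppose that $g$ is a root of a polynomial of degree $d$ whose coefficients are Laurent polynomials in $t_1^m,\dots,t_p^m$, where $m=d!$. Suppose also that the product of its leading coefficient, constant coefficient and discriminant is a Laurent monomial times a polynomial $E$ with $E(0)\ne0$. Then, near each point of $\R^p_{\ge0}$, $g$ is a Laurent monomial times a holomorphic function without zeros.
\end{lemma}

\begin{proof}
Split the coordinates as $t=(t',t'')$ so that the point is $(0,c)$ with $c$ positive. Since $E(0,\cdot)\not\equiv0$, there are affine coordinates $z$ for $t''$, centered at $c$, such that $E(0,\cdot)$ does not vanish identically on the $z_1$-axis. Choose a small circle in that axis on which it has no zeros. We obtain polydiscs $\Delta'$ about $t'=0$ and $\Delta''$ about $z=0$, the latter inside the sector, such that $E\ne0$ on the closure of $\Delta'\times\Omega$. Here $\Omega$ is the part of $\Delta''$ where $z_1$ lies in a thin outer annulus. (If there are no coordinates $t''$, omit $\Delta''$ and $\Omega$.) Let $\Delta^*$ be $\Delta'$ with the coordinate hyperplanes removed.

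Over $\Delta^*\times\Omega$ the roots form an unramified covering with $d$ sheets. A loop around a hyperplane $t_i=0$ acts on the sheets by the $m$th power of a permutation, hence trivially. The loop around the annulus fixes $g$, because $g$ is holomorphic on all of $\Delta''$ when $t'$ lies in the sector. So $g$ continues to a single-valued function on $\Delta^*\times\Omega$. The coefficients of negative index in its Laurent expansion in $z_1$ vanish for $t'$ in the sector, hence identically. Thus $g$ extends to $\Delta^*\times\Delta''$.

The hypothesis on the leading coefficient shows that $g$ times some monomial in $t'$ is bounded on $\Delta^*\times\Omega$. By the maximum principle this product is bounded on $\Delta^*\times\Delta''$, so it extends holomorphically to $\Delta'\times\Delta''$. The same argument, using the constant coefficient, applies to $1/g$. The two resulting germs have a monomial as their product. By unique factorization, each is a monomial times a unit.
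\end{proof}

\end{document}
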